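# When is the efficiency bound of envelope expectile regression attainable in high dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed number $p$ of predictors, the envelope expectile regression (EER) estimator of Chen, Su, Yang and Ding has asymptotic excess risk $\mathcal V/n$. The constant $\mathcal V$ depends on the heteroscedasticity of the response and on the fourth moments of the predictors. That estimator is undefined unless $n>p^2/2$. We ask when any estimator can reach the same risk with the same leading constant. We assume sub-exponential tails, nondegenerate errors and moment conditions, a bounded envelope dimension and separated material eigenvalues. We also assume that an effective dimension $d$ is large, while $d/n$ is small relative to the noise and to each material signal. Let $\chi$ be the largest variance of a normalized quadratic form in the standardized predictors. Up to logarithmic factors in these conditions, the bound is attained if $p\ll n$ or $\chi\ll d$. The second case includes log-concave predictors with $p\gg n$. Conversely, in the model defined by the EER estimating equations, no estimator attains the bound uniformly once $p$ may be a fixed fraction of $n$ and $\chi$ a fixed fraction of $d$. For an exactly linear conditional expectile we prove the same impossibility when $p\gg n^2d$.

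**Keywords and phrases:** Envelope model, expectile regression, generalized method of moments, partial least squares, semiparametric efficiency.

**Contents**

1. Introduction
2. Envelope expectile regression
3. Estimation
4. Theoretical results
5. Discussion and future work

Supplementary material; References

## 1. Introduction

Linear regression describes a response $Y$ through its conditional mean given a predictor vector $X\in\mathbb R^p$. Expectile regression (ER), introduced in [18], uses an asymmetric squared loss and so describes other parts of the conditional distribution as well. The envelope method [7] reduces estimation variance when the coefficients lie in a small reducing subspace of a covariance matrix. Its predictor version is the population model behind partial least squares [6]. Versions that replace the normal likelihood by the generalized method of moments (GMM) exist for quantile [8], expectile [3] and Huber regression [21].

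For envelope expectile regression (EER), [3] derived the limiting covariance with $p$ fixed and showed that it never exceeds that of ER. This covariance is the efficiency bound for their estimating equations [2]. It corresponds to an excess risk $\mathcal V/n$, and $\mathcal V$ can be far smaller than $p$. The promise is therefore greatest when $p$ is large. However, the estimator inverts a sum of $n$ rank-one matrices of order $1+2p+p(p+1)/2$. In the equity premium example of [3], this order is 89 and $n=80$. It is natural to ask whether the promised efficiency is available in such samples at all.

Related high-dimensional work mostly concerns squared loss. [5] obtained prediction rates for partial least squares with normal data. [12] compared principal component regression with monotone spectral filters up to constant factors. [16] attained the best risk among spectral filters of the sample covariance when $p$ is proportional to $n$. For functionals of Gaussian principal components, [14] obtained efficiency by removing the plug-in bias. Classical GMM theory with many moments [9] keeps the parameter dimension fixed and the number of moments below about $\sqrt n$. None of these results treats the distribution-dependent constant $\mathcal V$.

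In this paper we locate, up to logarithmic factors, the boundary of the region where $\mathcal V$ is uniformly attainable. It is described by an effective dimension $d$ and a concentration parameter $\chi$, defined in Section 2. Under the tail, separation and sample size conditions of Section 4, and for $d$ larger than a power of a logarithm, we prove the following.

* One estimator attains $\mathcal V$ with leading constant one whenever $p\ll n$ or $\chi\ll d$. It needs no model for the heteroscedasticity and no gap between material and immaterial eigenvalues.
* In the model defined by the estimating equations, this dichotomy is sharp in the worst case. If $p$ may be a fixed fraction of $n$ and $\chi$ a fixed fraction of $d$, then every estimator misses $\mathcal V$ by a constant factor on a sub-Gaussian family.

The proof reduces the roughly $p^2/2$ estimating equations to a bounded multiple of $p$. It solves the resulting ill-conditioned system by projections that require only complex resolvents of the predictor covariance. A seminorm adapted to $d$ allows the intermediate vectors to be much noisier than the final estimate. Several ingredients are borrowed. Separate observations or independent noise are used to avoid spectral bias in [4, 15], and chains of preconditioners with decreasing regularization appear in [11]. We select tuning values by a median-of-means comparison in the spirit of [17], and the lower bound uses the van Trees method [10]. That an information bound can be unattainable was shown, for other reasons, in [19].

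Section 2 defines the model and the bound, Section 3 the estimator, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the supplementary material.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|v\|_j=(\mathrm E\|v\|^j)^{1/j}$. A bar denotes a sample average, and sample covariances use the sample size as divisor. For $x=(x_1,\dots,x_u)$ with $x_k\in\mathbb R^p$, put $\mathsf Sx=x_1+\dots+x_u$.

## 2. Envelope expectile regression

### 2.1. Expectile regression

We observe $n$ independent copies of $(X,Y)$. The mean $\mu_X$ and the positive definite covariance $\Sigma$ of $X$ are unknown. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$, and put $Z=\Sigma^{-1/2}(X-\mu_X)$ and $\tilde X=(1,X^T)^T$. Fix $\pi\in(0,1)$ and define
$$w(t)=2|\pi-I(t<0)|,\qquad \psi(t)=w(t)t,\qquad \phi(t)=w(t)t^2/2 .$$
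Let $f^*(X)=\mu+\beta^TX$ minimize $\mathrm E\phi\{Y-f(X)\}$ over affine $f$, and let $\varepsilon=Y-f^*(X)$. Equivalently,
$$\mathrm E\{\tilde X\psi(\varepsilon)\}=0. \tag{2.1}$$
We call (2.1) the *moment model*. It contains the *conditional model* $\mathrm E\{\psi(\varepsilon)\mid X\}=0$, in which $f^*$ is the conditional $\pi$th expectile. An affine predictor is judged by its excess risk
$$\mathcal R(f)=\mathrm E\phi\{Y-f(X)\}-\mathrm E\phi(\varepsilon).$$

### 2.2. The envelope model and its efficiency bound

The envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma$ containing $\beta$. If its dimension is $u$, then
$$\beta=b_1+\dots+b_u,\qquad \Sigma b_k=\omega_kb_k, \tag{2.2}$$
where the material eigenvalues $\omega_k$ are distinct and the $b_k$ span $\mathcal E$. The strength of the $k$th signal is $s_k=(b_k^T\Sigma b_k)^{1/2}$.

The GMM estimator of [3] combines (2.1) with the moment equations for $\Sigma$ and $\mu_X$. Let $\mathbf C$ be the Jacobian of these equations in $\theta=(\mu,\beta,\operatorname{vech}\Sigma,\mu_X)$, let $\mathbf G$ be their covariance, and let $\boldsymbol\Psi$ be the Jacobian of the envelope parameterization. The limiting covariance in Theorem 2 of [3] is $\boldsymbol\Psi(\boldsymbol\Psi^T\mathbf C\mathbf G^{-1}\mathbf C\boldsymbol\Psi)^\dagger\boldsymbol\Psi^T$. Denote its $(\mu,\beta)$ block by $\mathbf V$. Our benchmark is
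$$\mathcal V=\tfrac12\operatorname{tr}\big[\mathrm E\{w(\varepsilon)\tilde X\tilde X^T\}\,\mathbf V\big],$$
the mean of the fixed-$p$ limit law of $n\mathcal R$.

We will use a variational form of $\mathbf V$. A centered, square integrable score $q(X,Y)$ moves the parameters by
$$\binom{\dot\mu}{\dot\beta}=\mathrm E\{w(\varepsilon)\tilde X\tilde X^T\}^{-1}\mathrm E\{q\tilde X\psi(\varepsilon)\},\quad \dot\Sigma=\mathrm E\{q(X-\mu_X)(X-\mu_X)^T\},\quad\dot\mu_X=\mathrm E(qX).$$
Call $q$ *compatible* if this $\dot\theta$ is in the range of $\boldsymbol\Psi$. The least value of $\mathrm Eq^2$ producing a given $\dot\theta$ is $\dot\theta^T\mathbf C\mathbf G^{-1}\mathbf C\dot\theta$. Hence
$$a^T\mathbf Va=\max_{q\text{ compatible}}\big\{2a^T(\dot\mu,\dot\beta^T)^T-\mathrm Eq^2\big\}. \tag{2.3}$$

Two further quantities enter the results:
$$d=\sum_{k=1}^u\sum_{j=1}^p\frac{s_k^2\lambda_j^2}{s_k^2\lambda_j^2+(\lambda_j-\omega_k)^2},\qquad \chi=\sup_{Q=Q^T,\ \|Q\|_F=1}\operatorname{Var}(Z^TQZ).$$
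The noise will be scaled to be of order one. Then $d\ge u$ counts the directions that the covariance of $X$ separates from the envelope less accurately than the response does. For example, if $u=s_1=1$, $\omega_1\ge2$ and all other eigenvalues equal one, then $d\asymp1+p/\omega_1^2$. Bounds on variances of quadratic forms, as in $\chi$, are familiar from random matrix theory [1].

## 3. Estimation

The estimator is given $\pi$, an upper bound $\bar u$ on $u$, and the bounds $K$ and $N$ of Section 4. Put $L=\log N$. Let $\alpha$ be a small constant, $C_0$ a large constant, and $M$ the least odd integer exceeding $C_0L$.

Set aside $O(L^4)$ disjoint *batches* of size $m=\lfloor n/L^5\rfloor$. The remaining $n\{1-O(1/L)\}$ observations form the *main sample*. Unless stated otherwise, every occurrence of a sample quantity below uses a new batch. We write $\hat\mu(\beta')$ for the sample $\pi$th expectile of $Y-X^T\beta'$.

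A tuning value consists of $u\le\bar u$ and numbers $\omega_1,s_1,\dots,\omega_u,s_u,\varpi$ from a grid of mesh $N^{-10}$ in $[1/N,N]$. For an intercept $\nu$ and components $b'=(b_1',\dots,b_u')$, the sample versions of (2.1) and (2.2) are
$$\hat m_0=\widehat{\operatorname{Cov}}\{X,\psi(Y-\nu-X^T\mathsf Sb')\},\qquad \hat m_k=(\omega_kb_k'-\hat\Sigma b_k')/s_k .$$

**Step 1 (resolvents).** A *pool* is a list of matrices $A_1,\dots,A_M$. A *pass* at $z\in\mathbb C$ starts from $B_0=0$, computes
$$B_j=B_{j-1}+A_j\{I-(\hat\Sigma_j-zI)B_{j-1}\},\qquad j=1,\dots,M,$$
and returns $B_M$. For each $k$, put
$$z_k=\omega_k/(1-is_k),\qquad z_{k,l}=\operatorname{Re}z_k+i(10/9)^{M-l}\operatorname{Im}z_k .$$
Pool 0 contains $M$ copies of $-I/z_{k,0}$. For $1\le l<M$, pool $l$ contains the outputs of $M$ passes at $z_{k,l}$ with pool $l-1$. Each later occurrence of $\hat R_k$ is $(1+i/s_k)^{-1}$ times the output of a new pass at $z_k$ with pool $M-1$.

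**Step 2 (pilot).** Start from $b'=0$. Repeat $M$ times: evaluate $\hat m$ with $\nu=\hat\mu(\mathsf Sb')$, and update all components by
$$b_k'\leftarrow b_k'+\alpha\operatorname{Re}\{\hat R_k(\hat m_0+i\hat m_k)\}.$$
Call the result $\tilde b$. Put $\tilde\beta=\mathsf S\tilde b$, $\tilde\mu=\hat\mu(\tilde\beta)$ and $\tilde\varepsilon=Y-\tilde\mu-X^T\tilde\beta$. With $\tilde w=w(\tilde\varepsilon)$, let
$$\hat H=\overline{\tilde wXX^T}-\overline{\tilde wX}\ \overline{\tilde wX}^{\,T}\big/\,\overline{\tilde w}.$$

**Step 3 (weights).** The *scalar weights* are $\mathsf W=\operatorname{diag}(\varpi I,I,\dots,I)$. The *estimated weights*, computed on one batch, are
$$\mathsf W=\operatorname{diag}(\hat H,\hat\Sigma,\dots,\hat\Sigma)\,\hat{\mathcal G}_+^{-1}.$$
Here $\hat{\mathcal G}$ is the sample covariance of $\tilde\xi\otimes(X-\bar X)$, where $\tilde\xi_0=\psi(\tilde\varepsilon)$ and $\tilde\xi_k=-\tilde b_k^T(X-\bar X)/s_k$. We obtain $\hat{\mathcal G}_+$ by raising its eigenvalues relative to $I\otimes\hat\Sigma$ to at least $1/K$. This option is omitted if $\hat\Sigma$ is singular.

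**Step 4 (correction).** Let $y=(y_0,\dots,y_u)$ be $\hat m$ evaluated at $(\tilde\mu,\tilde b)$ on the main sample. Start from $x_k=r_k=0$ for $1\le k\le u$, and repeat $M$ times:
$$\begin{aligned}
&r_0=y_0-\hat H\mathsf Sx,\qquad (a_0,\dots,a_u)=\alpha\mathsf W(r_0,\dots,r_u),\\
&v_k=\hat R_k\{\hat\Sigma x_k+a_0+i(y_k-r_k+a_k)\},\\
&x_k\leftarrow\operatorname{Re}v_k,\qquad r_k\leftarrow r_k-a_k+\hat\Sigma\operatorname{Im}v_k .
\end{aligned}\tag{3.1}$$
The resulting candidate has slope $\tilde\beta+\mathsf Sx$ and intercept $\hat\mu(\tilde\beta+\mathsf Sx)$.

**Step 5 (selection).** Run Steps 1–4 for all tuning values and both types of weights; these runs may share their batches. Repeat this $M$ times with disjoint batches and the same main sample. Add the zero function, and discard candidates with $|\text{intercept}|+\|\text{slope}\|>N^5$. On $M$ further batches, let $\mathcal D(f,f')$ be the median of the batch averages of $\phi\{Y-f(X)\}-\phi\{Y-f'(X)\}$. The estimator $\hat f$ minimizes $\max_{f'}\mathcal D(f,f')$ over the candidates.

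**Remark 1.** For fixed $\bar u$, the number of matrix operations is polynomial in $N$. With scalar weights, no sample covariance is inverted or diagonalized.

## 4. Theoretical results

Put $\xi_0=\psi(\varepsilon)$ and $\xi_k=-b_k^T(X-\mu_X)/s_k$. We use the moment model with the following conditions.

**(C1)** For all $j\ge1$ and unit vectors $a$, $\|\varepsilon\|_j\le Kj$ and $\|a^TZ\|_j\le Kj$. Also, $\mathrm P(|\varepsilon|\le t)\le Kt$ for all $t>0$.

**(C2)** The matrix $\mathbf G$ is nonsingular. For all $a_0,\dots,a_u\in\mathcal E^\perp$,
$$\operatorname{Var}\Big(\sum_k\xi_ka_k^TZ\Big)\ge K^{-1}\sum_k\|a_k\|^2 .$$

**(C3)** $1\le u\le\bar u$, and $|1-\omega_k/\omega_l|\ge s_k/K$ whenever $k\ne l$.

**(C4)** The numbers $n$, $p$, $|\mu|$ and $\|\mu_X\|$ are at most $N$. All $\lambda_j$ and $s_k$ lie in $[1/N,N]$.

**(C5)** $d\,(1+\max_ks_k^{-2})\le n/L^{42}$.

Condition (C2) is a uniform form of the nonsingularity assumed in [3]. The separation in (C3) involves only material eigenvalues and is empty when $u=1$. Condition (C5) asks that the error $d/n$ be small relative to the noise and to every signal.

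**Theorem 1.** *There are constants $\alpha,C_0,N_0,C$, depending only on $(\pi,\bar u,K)$, with the following property. If $N\ge N_0$ and (C1)–(C5) hold, then $d\le C(\mathcal V+1)$ and*
$$n\,\mathrm E\mathcal R(\hat f)\le\Big(1+\frac CL\Big)\mathcal V+CL^6+CL\chi\,I(p>n/L^{20}).$$

The proof is given in Section S.4.

**Corollary 1.** *Consider a sequence of distributions satisfying (C1)–(C5) with fixed $(\pi,\bar u,K)$, $N\to\infty$ and $d/L^6\to\infty$. Then $\limsup n\,\mathrm E\mathcal R(\hat f)/\mathcal V\le1$ if $p\le n/L^{20}$ or $\chi=o(d/L)$. The latter condition holds if $X$ is log-concave, or is an invertible affine image of a vector with independent coordinates.*

For these predictors, $p$ is otherwise restricted only through $d$ and $\log N$. The next theorem shows that one of the two alternatives in Corollary 1 is needed.

**Theorem 2.** *Fix $a>0$ and $\rho\in(0,1)$, and let $\Phi(x)=1-\rho^2x/(1+x)$. Let $N=\max(n,p)$ and $p/n\to\gamma\in[0,\infty]$. Let the integers $d_n\to\infty$ satisfy $d_n=o(p)$ and $d_nL^{42}=o(n)$.*

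*(a) There are $K=K(\pi,a,\rho)$ and families $\mathcal P_n$ satisfying (C1)–(C5) for large $n$, with $u=1$, sub-Gaussian $Z$ and $\varepsilon$, $d=d_n+o(1)$ and $\chi\le8+3a^2d_n$, such that*
$$\sup_{\mathcal P_n}\mathcal V\le\{\Phi(a^2)+o(1)\}\frac{d_n}2,\qquad 
\inf_{\check f}\sup_{\mathcal P_n}n\,\mathrm E\mathcal R(\check f)\ge\Big\{\Phi\Big(\frac{a^4}{a^2+\gamma}\Big)-o(1)\Big\}\frac{d_n}2 .$$
*The infimum is over all estimators with values in the affine functions.*

*(b) If $p/(n^2d_n)\to\infty$, then for a particular $\rho\in(0,1)$ the families in (a) can be chosen within the conditional model.*

The proof is given in Section S.5. Since $\Phi$ is strictly decreasing, the two bounds are separated by a constant factor for every $\gamma>0$ and $a>0$. Taking $a$ small makes $\chi/d$ an arbitrarily small constant. When $\gamma=\infty$, the factor can be made arbitrarily large, at the cost of a larger $K$. When $\gamma=0$, the two bounds agree, so the leading constant one in Theorem 1 cannot be reduced.

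## 5. Discussion and future work

The EER bound contains two gains. One comes from locating the envelope through the covariance of the predictors, and its sample size requirement is governed by $d$. The other comes from weighting the estimating equations according to heteroscedasticity and fourth moments. It is negligible when $\chi\ll d$. Otherwise it can require $n\gg p$, however small the immaterial eigenvalues are.

Theorem 2 is a worst-case statement, so particular distributions outside the region of Corollary 1 may still permit efficiency. In the conditional model, nonlinear instruments are valid, and we have not located the boundary between $p\asymp n$ and $p\asymp n^2d$. Our results concern prediction risk, not confidence intervals for single coefficients. The logarithmic powers are not optimized. The estimator establishes attainability and is not proposed as a practical algorithm.

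## Supplementary material: technical proofs

### S.1. Preliminaries

Constants $c,C>0$ depend only on $(\pi,\bar u,K)$. We first choose $\alpha$ small, then $C_0$ large, and then $N_0$ large. Put $\kappa=\min(\pi,1-\pi)$, so that $2\kappa\le w\le2$ and $\kappa\|f-f^*\|_2^2\le\mathcal R(f)\le\|f-f^*\|_2^2$.

Through Section S.4 we use standardized coordinates. Coefficient vectors are multiplied by $\Sigma^{1/2}$, and moment vectors $(\hat m_k,y_k,r_k,a_k)$ by $\Sigma^{-1/2}$. Matrices are transformed accordingly and keep their names. In particular, $\hat\Sigma$ is now the sample covariance of $Z$, while $\Sigma$ keeps its original meaning. With the true $\omega_k$ and $s_k$, define
$$h_k=(I-\omega_k\Sigma^{-1})/s_k,\qquad t_k=(I+h_k^2)^{-1},\qquad T_k=(I+ih_k)^{-1}.$$
Let $h=\operatorname{diag}(h_k)$ and $D=\operatorname{diag}(t_k^{1/2})$. Then $h_kb_k=0$ and $\|D\|_F^2=\sum_k\|T_k\|_F^2=d$. Both $T_k$ and $T_kh_k$ have norm at most one. For real vectors $a,e$,
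$$T_k(a+ie)=t_k(a+h_ke)+it_k(e-h_ka). \tag{S1}$$

At an eigenvalue $\lambda$, (C3) shows that $|h_k(\lambda)|<1/(2K)$ implies $|\lambda^{-1}-\omega_k^{-1}|<|\omega_l^{-1}-\omega_k^{-1}|/2$ for all $l\ne k$. This can hold for at most one $k$. Working in each eigenspace gives
$$\|D^{-1}x\|^2=\|x\|^2+\|hx\|^2\le C(\|\mathsf Sx\|^2+\|hx\|^2). \tag{S2}$$

For a weight $w'(X,Y)\in[2\kappa,2]$, put
$$H(w')=\mathrm E(w'ZZ^T)-\mathrm E(w'Z)\mathrm E(w'Z)^T/\mathrm Ew' .$$
Its eigenvalues lie in $[2\kappa,2]$. Let $\hat H(w')$ be its sample version, so that $\hat H(1)=\hat\Sigma$, and write $H=H\{w(\varepsilon)\}$.

Let $\mathcal R_0(v)$ be the excess risk at slope error $v$, minimized over the intercept. It is $2\kappa$-strongly convex with a 2-Lipschitz gradient. Its negative gradient $g(v)$ is the covariance of $Z$ with $\psi$ of the corresponding residual.

**Lemma 1.** *Assume (C1).*

*(a) Take a sample of size $m$, nonrandom real or complex $B$ and $v$, and a scalar $\theta(X,Y)$. Then*
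$$\|B\{\widehat{\operatorname{Cov}}(Z,\theta)-\operatorname{Cov}(Z,\theta)\}\|_2\le\frac{C\|B\|_F\|\theta\|_4}{\sqrt m},\qquad \|B\{\hat H(w')-H(w')\}v\|_2\le\frac{C\|B\|_F\|v\|}{\sqrt m}.$$

*(b) For affine $\Delta$ and $v\in\mathbb R^p$,*
$$\big|\mathcal R(f^*+\Delta)-\tfrac12\mathrm E\{w(\varepsilon)\Delta^2\}\big|\le C\|\Delta\|_2^{9/4},\qquad \|H\{w(\varepsilon-\Delta)\}-H\|\le C\|\Delta\|_2^{1/4},$$
$$\|g(v)+Hv\|\le C\|v\|^{5/4},\qquad \mathcal R_0(v)\le\tfrac12v^THv+C\|v\|^{9/4}.$$

*(c) At slope error $v$, the difference $\iota$ between $\hat\mu$ and the minimizing intercept satisfies $\|\iota\|_2\le C(1+\|v\|)/\sqrt m$. It changes the population moment by at most $2|\iota|$ and the risk by at most $\iota^2$.*

*Proof.* (a) We may center $\theta$. Then $\widehat{\operatorname{Cov}}(Z,\theta)=\overline{\theta Z}-\bar\theta\bar Z$. For the first term, apply Cauchy–Schwarz to each row of $B$. For the second,
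$$\|\bar\theta B\bar Z\|_2\le\|\bar\theta\|_4\|B\bar Z\|_4\le C\|\theta\|_4\|B\|_F/m. \tag{S3}$$
Next let $\theta=w'\{Z^Tv-\mathrm E(w'Z^Tv)/\mathrm Ew'\}$, which is centered. Then $H(w')v=\mathrm E(\theta Z)$ and $\hat H(w')v=\overline{\theta Z}-\bar\theta\,\overline{w'Z}/\overline{w'}$. The same argument applies, because $\overline{w'}\ge2\kappa$ and $\|B\overline{w'Z}\|_4\le C\|B\|_F$.

(b) If $\|\Delta\|_2=t\le1$, then $\mathrm P(|\varepsilon|\le|\Delta|)\le K\sqrt t+t$. For affine $f_1,f_2$ and $0\le s\le1$, Hölder's inequality gives
$$\big|\mathrm E[\{w(\varepsilon-s\Delta)-w(\varepsilon)\}f_1f_2]\big|\le Ct^{1/4}\|f_1\|_2\|f_2\|_2 .$$
This is trivial for $t>1$. Integrate once and twice in $s$ to expand the gradient and the risk. Eliminating the intercept gives the statements about the Schur complement $H$.

(c) The sample equation for the intercept is monotone with slope at least $2\kappa$ in absolute value. At the minimizing intercept it is a centered average with variance at most $C(1+\|v\|)^2/m$. The other claims follow from $w\le2$. ∎

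### S.2. The bound as a least squares problem

Let $\zeta=\xi\otimes Z-\mathrm E(\xi\otimes Z)$ and $\mathcal G=\mathrm E\zeta\zeta^T$. Obtain $\mathcal G_+$ by raising the eigenvalues of $\mathcal G$ to at least $1/K$. By (C1) and (C2), $\|\mathcal G_+\|\le C$ and $\operatorname{rank}(\mathcal G_+-\mathcal G)\le u(u+1)$. Define
$$Jx=(H\mathsf Sx,hx),\qquad J_0x=(\mathsf Sx,hx),\qquad \mathsf W^*=\operatorname{diag}(H,I,\dots,I)\,\mathcal G_+^{-1},$$
$$\mathcal I=J_0^T\mathsf W^*J=J^T\mathcal G_+^{-1}J,\qquad \mathcal V_0=\tfrac12\operatorname{tr}(H\mathsf S\mathcal I^{-1}\mathsf S^T).$$
Call $\mathsf W$ *stable* if $\|\mathsf W\|\le C$ and $x^TJ_0^T\mathsf WJx\ge c\|D^{-1}x\|^2$ for all $x$. By (S2), $\mathsf W^*$ is stable. Put $B_{\mathsf W}=(J_0^T\mathsf WJ)^{-1}J_0^T\mathsf W$ and $B^*=B_{\mathsf W^*}$.

**Lemma 2.** *We have $cd\le\mathcal V_0\le\mathcal V+C$. For stable $\mathsf W$,*
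$$\|B_{\mathsf W}\|+\|JB_{\mathsf W}\|\le C,\qquad\|B_{\mathsf W}\|_F^2\le Cd,$$
$$\|B_{\mathsf W}-B^*\|_F\le C\min\big(\|\mathsf W-\mathsf W^*\|_F,\ \sqrt d\,\|\mathsf W-\mathsf W^*\|\big).$$

*Proof.* The matrices $JD$ and $J_0D$ are bounded. Thus $\mathcal I^{-1}\succeq cD^2$, which gives $\mathcal V_0\ge cd$. Stability shows that $(J_0^T\mathsf WJ)^{-1}J_0^T$ is $D$ times a bounded matrix. The claims about $B_{\mathsf W}$ follow from this and the identity
$$B_{\mathsf W}-B^*=(J_0^T\mathsf WJ)^{-1}J_0^T(\mathsf W-\mathsf W^*)(I-JB^*).$$

To compare $\mathcal V_0$ with $\mathcal V$, associate with $x$ the score $q=\zeta^T\mathcal G_+^{-1}Jx$. Restrict $x$ to the subspace $\mathcal X$ on which
$$x_k\perp\mathcal E\ \text{ for all }k,\qquad(\mathcal G_+-\mathcal G)\mathcal G_+^{-1}Jx=0,\qquad\mathrm E\{q\psi(\varepsilon)\}=0 .$$
Its codimension is at most $C$. On $\mathcal X$ we have $\mathrm E(q\zeta)=Jx$ and $\mathrm Eq^2=x^T\mathcal Ix$. In the original coordinates, with $\dot b_k=\Sigma^{-1/2}x_k$, the first identity reads
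$$\dot\beta=\sum_k\dot b_k,\qquad\dot\Sigma b_k+(\Sigma-\omega_kI)\dot b_k=0 .$$
Since $\dot b_k\perp\mathcal E$, there is a skew-symmetric $O$ with $Ob_k=\dot b_k$ for all $k$. The symmetric matrix $\Sigma'=\dot\Sigma-O\Sigma+\Sigma O$ annihilates $\mathcal E$. Hence the curve $\{e^{tO}\beta,\ e^{tO}(\Sigma+t\Sigma')e^{-tO}\}$ lies in the envelope model, with reducing subspace $e^{tO}\mathcal E$. Its derivative is $(\dot\beta,\dot\Sigma)$, so $q$ is compatible.

By (2.3), the standardized slope block $\mathbf V_\beta$ satisfies $\mathbf V_\beta\succeq\mathsf S\mathcal I^{-1/2}P\mathcal I^{-1/2}\mathsf S^T$, where $P$ projects onto $\mathcal I^{1/2}\mathcal X$. Since $H$ is a Schur complement, $2\mathcal V\ge\operatorname{tr}(H\mathbf V_\beta)$. Finally, $\operatorname{rank}(I-P)\le C$ and $\|\mathcal I^{-1}\|\le C$, so $\mathcal V\ge\mathcal V_0-C$. ∎

### S.3. Analysis of Steps 1–3

We analyze the tuning value with the true $u$ that is nearest to the true $\omega_k$, $s_k$ and $\varpi=\mathrm Ew(\varepsilon)/\mathrm E\psi(\varepsilon)^2$. By (C1), $c\le\varpi\le C$. By (C4), rounding changes $h_k$ by at most $CN^{-6}$ in operator norm, and $\hat m_k$ by at most $CN^{-6}\|b_k'\|$ in $\|\cdot\|_2$. These errors are absorbed in the bounds below. Put
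$$\epsilon=L^{-16},\qquad\delta=L^3\sqrt{d/n}.$$
By (C5),
$$\sqrt{d/m}\le CL^{-1/2}\delta,\qquad\delta\le L^{-18}\min(1,s_1,\dots,s_u). \tag{S4}$$

**Lemma 3.** *With probability at least $1-C/L$, the pools have the following property. Conditionally on them, the occurrences of $\hat R_k$ are independent, and each has the form $(I-F)T_k$ with $\|Fv\|_2\le\epsilon\|v\|$ for every $v\in\mathbb C^p$.*

*Proof.* Put $R_z=(I-z\Sigma^{-1})^{-1}$. Call a random matrix $A$ a *$t$-inverse at $z$* if $A=(I-F)R_z$ and $\|Fv\|_2\le t\|v\|$ for all $v$. We have $R_{z_k}=(1+i/s_k)T_k$ up to rounding, and $\|R_z\|_F$ decreases as $z$ moves vertically away from the real axis. So all points on the path satisfy $\|R_z\|_F/\sqrt m\le CL^{-18}$.

The matrices in pool 0 have $F=\Sigma/z_{k,0}$. They are $1/10$-inverses, because $\operatorname{Im}z_k\ge N^{-2}/2$ and $C_0$ is large. Moving from $z$ to the next point $z'$ replaces $F$ by
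$$F+(I-F)(z'-z)(\Sigma-zI)^{-1}.$$
Since $|z'-z|=\operatorname{Im}z/10$, a $1/10$-inverse at $z$ is a $1/4$-inverse at $z'$.

Now suppose that $A_1,\dots,A_M$ are independent $1/4$-inverses at $z$. Put $P_j=I-A_j(\hat\Sigma_j-z\Sigma^{-1})$. Since $\mathrm E\|A_j\|_F^2\le2\|R_z\|_F^2$, Lemma 1(a) gives $\|P_jv\|_2\le\|v\|/2$. The errors $F_j=I-B_jR_z^{-1}$ of a pass satisfy $F_0=I$ and $F_j=P_jF_{j-1}+A_j(\hat\Sigma_j-I)$. Therefore
$$F_M=P_M\cdots P_1+\sum_{j=1}^MP_M\cdots P_{j+1}A_j(\hat\Sigma_j-I).$$
Let $\mathrm E'$ denote expectation given the pool. In the $j$th summand, $\hat\Sigma_j$ is independent of the factor on its left. By Lemma 1(a), conditionally on the pool, $B_M$ is a $Q$-inverse with
$$Q=(\mathrm E'\|P_M\cdots P_1\|_F^2)^{1/2}+\frac C{\sqrt m}\sum_j(\mathrm E'\|P_M\cdots P_{j+1}A_j\|_F^2)^{1/2}.$$
This bound holds for all vectors at once, which is why one pool can serve many passes. Without conditioning, the $P_j$ are independent. Applying their contraction property column by column gives
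$$\mathrm EQ\le\sqrt p\,2^{-M}+C\|R_z\|_F/\sqrt m\le CL^{-18}.$$
Thus $\mathrm P(Q>\epsilon/2)\le CL^{-2}$. On the complementary event, and conditionally on all pools so far, the next outputs are independent $\epsilon/2$-inverses. Induction and a union bound over the $uM$ levels finish the proof. The slack $\epsilon/2$ covers rounding. ∎

**Lemma 4.** *Given such pools, with probability at least $0.8$, we have $\|\tilde b-b\|\le\delta$, and $\tilde\mu$ is within $C/\sqrt m$ of the minimizing intercept for $\tilde\beta$.*

*Proof.* Let $x=b'-b$ be the current error. By (S1), Step 2 is
$$x\leftarrow(1-\alpha)x+\alpha D^2\{x+\mathsf S^Tg(\mathsf Sx)\}+e$$
for an error term $e$. Given $x$, Lemma 1 bounds the sampling error of $T_k(\hat m_0+i\hat m_k)$ by $C\sqrt{d/m}\,(1+\|x\|+\|x\|/s_k)$. Its population value has norm at most $C\|x\|$. Lemma 3 and (S4) then give
$$\|e\|_2\le C\sqrt{d/m}+C\epsilon\|x\|_2 .$$

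Write $x=Dx'+x''$, starting with $x'=0$, and update
$$x'\leftarrow(1-\alpha)x'+\alpha D\{x+\mathsf S^Tg(\mathsf Sx)\},\qquad x''\leftarrow(1-\alpha)x''+e .$$
When $x''=0$, the first update is $x'-\alpha\Lambda(x')$, where $\Lambda(x')=(I-D^2)x'-D\mathsf S^Tg(\mathsf SDx')$. We have $\|\Lambda(x')\|\le C\|x'\|$. By (S2),
$$\langle x',\Lambda(x')\rangle\ge\|hDx'\|^2+2\kappa\|\mathsf SDx'\|^2\ge c\|x'\|^2 .$$
Since $g$ is Lipschitz, for small $\alpha$ the new $x'$ has norm at most $(1-c\alpha)\|x'\|+C\|x''\|$. For a large constant $C'$, the quantity $\|x'\|_2+C'\|x''\|_2$ therefore contracts by a constant factor at each step, up to an additive $C\sqrt{d/m}$. It starts below $CN$, so it is at most $C\sqrt{d/m}$ after $M$ steps. Apply Markov's inequality, (S4) and Lemma 1(c). ∎

**Lemma 5.** *The scalar weights are stable and satisfy $\|\mathsf W-\mathsf W^*\|_F\le C(1+\sqrt\chi)$. If $p\le n/L^{20}$, then given a pilot as in Lemma 4, with probability at least $1-C/L$ the estimated weights are stable and satisfy $\|\mathsf W-\mathsf W^*\|\le CL^{-2}$.*

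*Proof.* Stability of the scalar weights follows from (S2). By duality, every scalar $\theta(X,Y)$ satisfies $\|\mathrm E\{\theta(ZZ^T-I)\}\|_F\le\sqrt\chi\,\|\theta\|_2$. By (2.1) and (2.2), $\mathrm E\xi\xi^T=\operatorname{diag}\{\mathrm E\psi(\varepsilon)^2,1,\dots,1\}$. Hence $H$ and $\mathcal G_+$ are within $C(1+\sqrt\chi)$ of $\mathrm Ew(\varepsilon)I$ and $\mathrm E\xi\xi^T\otimes I$ in Frobenius norm. All four matrices and their inverses are bounded, which proves the first claim.

For the second, we use the following consequence of symmetrization and Rudelson's inequality [20]. Let $v_1,\dots,v_m$ be independent copies of a vector of dimension at most $CN$, with $m\le N$ and $\|\mathrm Evv^T\|\le C$. Then
$$\mathrm E\|\overline{vv^T}-\mathrm Evv^T\|\le C(\sqrt t+t),\qquad t=Lm^{-1}\mathrm E\max_j\|v_j\|^2 .$$
Apply this to $Z$, $\sqrt{\tilde w}Z$ and $\tilde\xi\otimes Z$, initially centering at $\mu_X$. Condition (C1) gives $\mathrm E\max_j\|v_j\|^2\le CpL^4$, so $t\le CL^{-10}$. The sample means, and the effect of centering at $\bar X$, contribute errors of order $\sqrt{p/m}\le L^{-7}$. By Lemma 1(b) and (S4), replacing the pilot by the truth changes the population matrices by at most $L^{-4}$.

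Thus $\hat\Sigma,\hat H,\hat{\mathcal G}$ are within $CL^{-4}$ of $I,H,\mathcal G$ with the stated probability. Raising relative eigenvalues is invariant under our change of coordinates. The inequality $\||A|-|B|\|\le\|A^2-B^2\|^{1/2}$ for symmetric matrices gives $\|\hat{\mathcal G}_+-\mathcal G_+\|\le CL^{-2}$. Stability follows from that of $\mathsf W^*$. ∎

### S.4. Proof of Theorem 1

The bound on $d$ follows from Lemma 2. We consider estimated weights if $p\le n/L^{20}$, and scalar weights otherwise. Each repetition satisfies the conclusions of Lemmas 3–5 with probability at least $1/2$. Condition on all data used in Steps 1–3, and consider the first repetition that does.

*A seminorm.* For a random vector, define
$$\|v\|_*=\sup\{\|Bv\|_2:\ B\text{ nonrandom},\ \|B\|\le1,\ \|B\|_F^2\le d\}.$$
For nonrandom $A$ we have $\|Av\|_*\le\|A\|\|v\|_*$. Also,
$$\|v\|_*\le\|v\|_2,\qquad\|T_kv\|_2\le\|v\|_*,\qquad\|B_{\mathsf W}v\|_2\le C\|v\|_* . \tag{S5}$$
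In this seminorm, the errors in Lemma 1(a) are of order $\sqrt{d/m}$, whatever the value of $p$.

*The main sample.* Put $x^\circ=b-\tilde b$, and let $\bar\zeta$ be the average of $\zeta$ over the main sample. We claim that
$$y=Jx^\circ+\bar\zeta+\varrho,\qquad\|\bar\zeta\|_*\le C\sqrt{d/n},\qquad\|\varrho\|_*\le C(L^{-4}\delta+m^{-1/2}). \tag{S6}$$
By (S3), $\widehat{\operatorname{Cov}}(Z,\xi_k)-\operatorname{Cov}(Z,\xi_k)$ equals $\bar\zeta_k$ up to $C\sqrt d/n$ in $\|\cdot\|_*$. For $k\ge1$, the rest of $y_k$ is $h_kx_k^\circ+(\hat\Sigma-I)x_k^\circ/s_k$. The last term is controlled by Lemma 1(a) and (S4). The rest of $y_0$ is $\widehat{\operatorname{Cov}}\{Z,\psi(\tilde\varepsilon)-\psi(\varepsilon)\}$, whose sampling error is at most $C\delta\sqrt{d/n}$. By Lemma 1(b) and (c), its population value is within $C(\delta^{5/4}+m^{-1/2})$ of $H\mathsf Sx^\circ$. This proves (S6).

*The ideal correction.* In (3.1), replace $\hat H,\hat\Sigma,\hat R_k$ by $H,I,T_k$, and put $e_k=y_k-r_k$. By (S1), one step adds $(a_0,a_k)$ to $(x_k,e_k)$ and then applies the orthogonal projection $\Pi$ onto the graph $\{e=hx\}$. Its linear part in $(x,e)$ is
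$$\mathsf M=\Pi\big\{I-\alpha\operatorname{diag}(\mathsf S^T,I)\,\mathsf W\operatorname{diag}(H\mathsf S,I)\big\}.$$
Stability makes $\mathsf M$ a strict contraction on the graph for small $\alpha$. Thus $\|\mathsf M^j\|\le C(1-c)^j$. The fixed point solves $J_0^T\mathsf W(y-Jx)=0$, so
$$x^\infty=x^\circ+B_{\mathsf W}(\bar\zeta+\varrho),\qquad r^\infty=(I-JB_{\mathsf W})(\bar\zeta+\varrho). \tag{S7}$$

Measure the state $\sigma=(x,r_1,\dots,r_u)$ by $[\sigma]=\|x\|_2+\|(r_1,\dots,r_u)\|_*$. By Lemma 2 and (S6), $[\sigma^\infty]\le C\delta$. The last application of $\Pi$ passes the $x$ coordinates through $T_k$. Hence (S5) shows that $j$ ideal steps multiply the distance $[\sigma-\sigma']$ between two states by at most $C(1-c)^j$.

*The actual correction.* One actual step differs from an ideal step in three ways.

1. The errors $(\hat H-H)\mathsf Sx$ and $(\hat\Sigma-I)x_k$ have seminorm at most $C(\sqrt{d/m}+\delta^{1/4})\|x\|_2$, by Lemma 1.
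2. If $a'$ is the argument of $\hat R_k$, then $\|(\hat R_k-T_k)a'\|_2\le\epsilon\|T_ka'\|_2$, by Lemma 3. From (S6), $\|y_0\|_*+\|T_ky_k\|_2\le C\delta$. Therefore $\|T_ka'\|_2+\|v_k\|_2\le C([\sigma]+\delta)$.
3. The error $(\hat\Sigma-I)\operatorname{Im}v_k$ has seminorm at most $C\sqrt{d/m}\,\|v_k\|_2$.

Errors of the first kind reach $x$ only through $T_k$, and those of the third kind enter only $r$. The total discrepancy is thus at most $CL^{-4}([\sigma]+\delta)$. Let $\Delta_j=[\sigma^j-\sigma^\infty]$. Then
$$\Delta_j\le C(1-c)^j\delta+CL^{-4}\sum_{l<j}(1-c)^{j-1-l}(\Delta_l+\delta).$$
It follows that $\max_j\Delta_j\le C\delta$, and then that $\Delta_M\le CL^{-4}\delta=CL^{-1}\sqrt{d/n}$.

*Risk of this candidate.* Write $\chi'=\chi I(p>n/L^{20})$. By (S7) and Lemmas 2 and 5, the slope error is $v+v'$, where
$$v=\mathsf SB^*\bar\zeta,\qquad n\|v'\|_2^2\le C(L^{-2}d+L^5+\chi').$$
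Since $B^*\mathcal GB^{*T}\preceq\mathcal I^{-1}$, we have $\frac n2\mathrm E(v^THv)\le(1+C/L)\mathcal V_0$. Applying (C1) row by row gives $\|v\|_4^2\le Cd/n$. Lemmas 1(b) and 2 yield $n\mathrm E\mathcal R_0(v)\le(1+C/L)\mathcal V_0$.

The function $\sqrt{\mathcal R_0}$ is 1-Lipschitz, because $\mathcal R_0\ge0$ has a 2-Lipschitz gradient. Hence
$$\mathcal R_0(v+v')\le(1+1/L)\mathcal R_0(v)+(1+L)\|v'\|^2 .$$
Adding the intercept error from Lemma 1(c), and using Lemma 2, this candidate $f^\circ$ satisfies
$$n\mathrm E\mathcal R(f^\circ)\le(1+C/L)\mathcal V+CL^6+CL\chi'. \tag{S8}$$

*Selection.* By (C4), the zero function has risk at most $CN^5$. Discarded candidates have risk at least $cN^7$, and retained candidates have risk at most $CN^{12}$. Discarding therefore does not change the minimum risk $\mathcal R_{\min}$. All repetitions fail with probability at most $2^{-M}\le N^{-13}$, so (S8) also bounds the unconditional $n\mathrm E\mathcal R_{\min}$.

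Condition on the candidates. For a pair $f,f'$, put $t=\|f-f^*\|_2+\|f'-f^*\|_2$. Their loss difference has standard deviation at most $Ct(1+t)$. By the Chebyshev and Hoeffding inequalities, except with probability $e^{-M/8}$,
$$|\mathcal D(f,f')-\mathcal R(f)+\mathcal R(f')|\le\frac{Ct(1+t)}{\sqrt m}\le\frac{\mathcal R(f)+\mathcal R(f')}L+\frac{CL}m .$$
There are at most $CMN^{11(2\bar u+1)}$ candidates. For large $C_0$, the inequality holds for all pairs with probability at least $1-N^{-13}$. If $f_1$ is a best candidate, then $\mathcal D(\hat f,f_1)\le\max_{f'}\mathcal D(f_1,f')$. On this event,
$$\mathcal R(\hat f)\le(1+C/L)\mathcal R_{\min}+CL/m .$$
The exceptional event contributes at most $C/N$ to the expected risk. This proves Theorem 1. ∎

### S.5. Proof of Theorem 2

We return to the original coordinates, and constants may depend on $(\pi,a,\rho)$. Write $r=d_n$ and $p'=p-r$.

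*Construction.* Let $e$ have density proportional to $\exp(-\phi)$. Integration by parts gives $\mathrm E\psi(e)=0$ and $\mathrm E\psi(e)^2=\mathrm Ew(e)=:I_\pi$. Let $\vartheta$ be the inverse of $t\mapsto\mathrm E\psi(e+t)/I_\pi$. Then $\vartheta(0)=0$ and $\vartheta'(0)=1$, and $\vartheta'$ is bounded and Lipschitz.

Take $e$, $U\sim\mathcal N(0,I_r)$, $G\sim\mathcal N(0,I_{p'})$ and a fair sign $\tau$ to be independent, and put $v=1+\rho\tau$. For $A\in\mathbb R^{r\times p'}$ and $\beta_1,\eta\in\mathbb R^r$, define
$$T=\tau A^TU+G,\qquad X=(U,T/\sqrt p),\qquad\Xi=\eta^T(\tau U-vAG),$$
$$Y=\beta_1^TU+\varepsilon,\qquad\varepsilon=\sqrt v\,\{e+\vartheta(\Xi/\sqrt v)\}.$$
Positive homogeneity gives $\mathrm E\{\psi(\varepsilon)\mid U,G,\tau\}=I_\pi\Xi$. Moreover, $\mathrm E\Xi=0$, $\mathrm E(U\Xi)=0$ and $\mathrm E(T\Xi)=A^T\eta-A^T\eta=0$. So (2.1) holds with $\mu=0$ and $\beta=(\beta_1,0)$. Since $\Sigma=\operatorname{diag}\{I_r,(I+A^TA)/p\}$, we have $u=1$ and $\omega_1=1$.

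Give $A$ independent $\mathcal N(0,a^2/p')$ entries. Since $r=o(p')$, there is $t_n\to0$ such that the event $\mathcal A=\{\|AA^T-a^2I\|\le t_n\}$ has probability tending to one. Fix a unit vector $\beta_0$. Independently, give each coordinate of $\beta_1-\beta_0$ and $\eta$ the density proportional to $(\ell_n^2-t^2)^2$ on $[-\ell_n,\ell_n]$. Choose $n\ell_n^2\to\infty$ so slowly that
$$r\ell_n^2\to0,\qquad n\ell_n^2\,\mathrm P(\mathcal A^c)\to0 .$$
Let $\mathcal P_n$ contain the distributions with $A\in\mathcal A$ and $(\beta_1,\eta)$ in these cubes.

*The conditions.* Given $\tau$, the vector $Z$ is normal with covariance $I+\tau B$, where $\|B\|\le1$ and $\|B\|_F^2\le2\|A\|_F^2$. Thus $Z$ is sub-Gaussian, and conditioning on $\tau$ gives $\chi\le8+3a^2r$. The error is sub-Gaussian and has a bounded density. Also $s_1\to1$ and $d=r+O(1/p)$. These facts give (C1) and (C3)–(C5).

The matrix $\mathbf G$ is nonsingular because $(X,Y)$ has a positive density. At $\eta=0$, the two summands in (C2) are uncorrelated. The first has variance at least $(1-\rho)I_\pi\|a_0\|^2$. The second, a product of normal variables given $\tau$, has variance at least $\|a_1\|^2$. Since $\|\eta\|\to0$, (C2) holds throughout $\mathcal P_n$.

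*Upper bound on $\mathcal V$.* Given $(U,G,\tau)$, the means of $w(\varepsilon)$ and $\psi(\varepsilon)^2$ are $I_\pi+O(|\Xi|)$ and $I_\pi v+O(|\Xi|+\Xi^2)$. In standardized second-moment matrices, we may therefore replace these weights by $I_\pi$ and $I_\pi v$ with operator norm error $o(1)$.

By (2.3), $\mathbf V\preceq\mathrm E\varphi\varphi^T$ whenever $\mathrm E(q\varphi)=(\dot\mu,\dot\beta)$ for all compatible $q$. Let $X_2=T/\sqrt p$ have covariance $\Sigma_2$. Differentiating $\Sigma\beta=\omega_1\beta$ shows that, for the last $p'$ coefficients, we may take
$$\varphi_2=(I-\Sigma_2)^{-1}X_2\,\beta_1^TU,\qquad\mathrm E(\varphi_2^T\Sigma_2\varphi_2)=O(1/p).$$
For $(\mu,\beta_1)$, use the instruments $W=(1,U-tAT)$ with $t=\rho/(1+a^2)$, and take
$$\varphi_1=\mathrm E\{w(\varepsilon)W(1,U^T)\}^{-1}\big[W\psi(\varepsilon)-\mathrm E\{w(\varepsilon)WX_2^T\}\varphi_2\big].$$
The inverted matrix is $I_\pi I+o(1)$. Direct calculation gives
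$$r^{-1}\mathrm E(v\|U-tAT\|^2)=1-2\rho ta^2+t^2a^2(1+a^2)+o(1)=\Phi(a^2)+o(1).$$
Hence $\mathrm E\|\varphi_1\|^2=r\{\Phi(a^2)+o(1)\}/I_\pi$, which proves the bound on $\mathcal V$.

*Reduction to a Bayes risk.* Given $\check f$, let $\check\beta$ be the projection of its coefficient of $U$ onto the cube containing $\beta_1$. This cube has diameter $2\ell_n\sqrt r\to0$. Lemma 1(b) and convexity of $\mathcal R$ give, on $\mathcal P_n$,
$$\mathcal R(\check f)\ge\{I_\pi/2-o(1)\}\|\check\beta-\beta_1\|^2 . \tag{S9}$$
The event $\mathcal A^c$ contributes $o(r/n)$ to the Bayes risk of $\check\beta$. We may therefore work under the unrestricted normal prior on $A$.

Put $x=a^4/(a^2+\gamma)$ and $t=\rho/\{1+(1-\rho^2)x\}$. Regard $A$ and the signs as observed for the moment. The likelihood score for $\nabla_{\beta_1}+t\nabla_\eta$ is
$$S=\sum_{j=1}^n\frac{\psi(e_j)}{\sqrt{v_j}}\big\{U_j+t\,\vartheta'(\Xi_j/\sqrt{v_j})(\tau_jU_j-v_jAG_j)\big\}.$$
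The corresponding prior score $S_0$ has $\mathrm E\|S_0\|^2\le Cr/\ell_n^2=o(nr)$. Integration by parts in $(\beta_1,\eta)$ gives
$$r=\mathrm E\{(\check\beta-\beta_1)^T(S+S_0)\}. \tag{S10}$$

*The visible part of the score.* Let $\mathbb U,\mathbb G,\mathbb T$ have rows $\tau_jU_j^T,G_j^T,T_j^T$, so that $\mathbb T=\mathbb UA+\mathbb G$. Let $\mathcal F$ be generated by
$$\beta_1,\quad\eta,\quad\mathbb U,\quad\mathbb T,\quad(\tau_j,e_j)_{j\le n},\quad A^T\eta,\quad AA^T\eta .$$
The data are $\mathcal F$-measurable, because $\eta^TAG_j=(A^T\eta)^TT_j-\tau_j(AA^T\eta)^TU_j$. We may thus replace $S$ by $\mathrm E(S\mid\mathcal F)$ in (S10).

Replacing $\vartheta'$ by one changes $S$ by $o(\sqrt{nr})$ in $\|\cdot\|_2$. What remains is $S_1-tA\mathbb G^Tg$, where
$$S_1=\sum_j\psi(e_j)v_j^{-1/2}(1+t\tau_j)U_j,\qquad g_j=\sqrt{v_j}\,\psi(e_j).$$
Let $P$ project onto the column space of $\mathbb U$. Then $\mathrm E\|A\mathbb G^TPg\|^2\le Cr^2=o(nr)$. On the other hand, $(I-P)\mathbb G=(I-P)\mathbb T$ is $\mathcal F$-measurable. With $\hat A=\mathrm E(A\mid\mathcal F)$, it follows that $\mathrm E(S\mid\mathcal F)$ is within $o(\sqrt{nr})$ of
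$$S_1-t\hat A\,\mathbb G^T(I-P)g .$$
Given $\mathbb U$, the centered normal matrix $(I-P)\mathbb G$ is independent of $(\hat A,S_1,g)$, so these two terms are orthogonal. Also $g$ is independent of $\hat A$, since $\mathbb U$ is independent of the signs. Consequently,
$$\mathrm E\|\mathrm E(S\mid\mathcal F)\|^2\le nI_\pi\Big\{r\,\frac{1-2\rho t+t^2}{1-\rho^2}+t^2\mathrm E\|\hat A\|_F^2\Big\}+o(nr). \tag{S11}$$

Given $(\mathbb U,\mathbb T,\eta)$, the columns of $A$ are independent normal vectors with covariance $(p'a^{-2}I+\mathbb U^T\mathbb U)^{-1}$. By Jensen's inequality, their expected total variance is at least $ra^2p'/(p'+na^2)$. Conditioning on $A^T\eta$, and then on $A(A^T\eta)$, imposes $p'+r$ linear constraints. Each removes at most $a^2/p'$ from the total variance. Therefore
$$\mathrm E\|\hat A\|_F^2\le\frac{rna^4}{p'+na^2}+2a^2=r\{x+o(1)\}.$$
With our choice of $t$, the right side of (S11) is at most $nrI_\pi\{1/\Phi(x)+o(1)\}$. Cauchy–Schwarz in (S10) now gives
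$$\mathrm E\|\check\beta-\beta_1\|^2\ge\frac{r\{\Phi(x)-o(1)\}}{nI_\pi}.$$
Together with (S9), this proves (a).

*Proof of (b).* The variable $2\phi(e)$ is chi-squared with one degree of freedom and is independent of the sign of $e$. Let $\tau=1$ if it exceeds its median, and $\tau=-1$ otherwise. For a constant $\rho\in(0,1)$,
$$\mathrm E\{\psi(e)\mid\tau\}=0,\qquad\mathrm E\{w(e)\mid\tau\}=I_\pi,\qquad\mathrm E\{\psi(e)^2\mid\tau\}=I_\pi(1+\rho\tau).$$
Define $X$ as before, and put $Y=\beta_1^TU+e$. The conditional model holds, since $e$ is independent of $X$ given $\tau$. The conditions and the bound on $\mathcal V$ follow as for $\eta=0$ above.

Integrate out $A$. Given $\beta_1$ and all $(U_j,Y_j)$, the columns of $\mathbb T$ are independent $\mathcal N(0,I+a^2\mathbb U\mathbb U^T/p')$ vectors. Their expected Kullback–Leibler divergence from standard normal columns is at most
$$\frac{a^4}{4p'}\mathrm E\|\mathbb U^T\mathbb U\|_F^2\le Crn^2/p'\to0 .$$
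By Pinsker's inequality, replacing $\mathbb T$ by independent noise changes the joint law by $o(1)$ in total variation. The squared error of $\check\beta$ is at most $4r\ell_n^2$. If $n\ell_n^2$ diverges slowly enough, the replacement therefore changes its Bayes risk by $o(r/n)$. In the resulting experiment, the information is $nI_\pi$ per coordinate. The argument of (S10) gives a Bayes risk of at least $\{1-o(1)\}r/(nI_\pi)$. Since $\Phi(0)=1$, (S9) proves (b). ∎

### S.6. Proof of Corollary 1

The first assertion follows from Theorem 1. By [13], every isotropic log-concave vector satisfies $\operatorname{Var}f(Z)\le C\log(2p)\,\mathrm E\|\nabla f(Z)\|^2$. Taking $f(Z)=Z^TQZ$ gives $\chi\le CL$. In the other case, $Z$ is a rotation of a vector with independent standardized coordinates, whose fourth moments are bounded by (C1). Expanding the quadratic form gives $\chi\le C$. ∎
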